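# The minimal model size for model-free conditional screening under residual confounding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conditional screening given continuous known predictors is often carried out by discretising them, which leaves residual confounding. We ask how many predictors a screening method must then keep. Suppose that the $p$ candidate predictors are sub-Gaussian with covariance eigenvalues in $[1-\omega,1+\omega]$, and that each has residual confounding at most $\rho$. At most $s$ are active, with partial inverse regression coefficients of size at least $\delta$, and the others have coefficient zero. Let $\delta$ be a large fixed multiple of $\rho$, let $s\delta^2/\omega$ be small, and let the effective sample size exceed a multiple of $(s^2+\rho^{-2})\log p$. For large enough $p$, we prove that the minimax model size for sure screening is $\exp\{\Theta(\log^2s)\}$ when $\omega$ is fixed, and has exact order $s^{\sum_{i\ge0}(1-i\tau)_+}$ when $\omega=s^{-\tau/2}$. A polynomial-time method attains these sizes. The lower bounds hold for every method and every sample size, even in normal partially linear models. Models of size $O(s)$ require $\delta$ to be at least of order $\rho(1+\omega\sqrt s)$, so screening can succeed at polynomially weaker signals than selection.

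**KEYWORDS** Conditional screening; minimax model size; residual confounding; sufficient dimension reduction

**MATHEMATICS SUBJECT CLASSIFICATION** 62G05; 62C20

## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, an analysis usually begins by discarding most of them. Fan and Lv (2008) asked that this step have the *sure screening property*: all active predictors should survive with high probability. Wang (2009) proved the property for forward regression. Zhu, Li, Li, and Zhu (2011) and Yu, Dong, and Zhu (2016) obtained it without specifying a regression model. Such methods are judged by the weakest signal they retain and by the size of the model they return.

Correlation can hide an active predictor. Barut, Fan, and Verhasselt (2016) showed that conditioning on predictors $W$ already known to be important can uncover it. Huo, Wen, and Yu (2020) made this idea model-free by combining forward trace pursuit with the discretisation of $W$ due to Feng, Wen, Yu, and Zhu (2013). However, stratifying on a continuous variable removes only part of its influence (Cochran 1968). As explained in Section 2, the theory of Huo et al. (2020) excludes this residual confounding.

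Several related problems are well understood. Without assumptions on the dependence on $W$, conditional independence cannot be tested (Shah and Peters 2020). For a single coefficient, the cost of imperfect adjustment was studied under smoothness by Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), and without it by Balakrishnan, Kennedy, and Wasserman (2023). Estimation rates are available for sparse partially linear models (Han, Ren, and Zhu 2017) and under dense hidden confounding (Ćevid, Bühlmann, and Meinshausen 2020). If each estimating equation has bias at most $\rho$ and $s$ predictors are active, standard Lasso bounds retain coefficients exceeding a multiple of $\rho\sqrt s$ (Bickel, Ritov, and Tsybakov 2009).

To our knowledge, it has not been determined whether weaker signals can be retained, or how large the model must then be. In well-conditioned normal linear models without confounding the question does not arise. There, exact selection is possible at the signal order $\sqrt{\log p/n}$ that screening needs anyway, once $n\gtrsim s\log p$ (Wainwright 2009).

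We show that residual confounding separates the two tasks. Assume sub-Gaussian predictors with covariance eigenvalues in $[1-\omega,1+\omega]$, and sparse inverse regression coefficients of size at least $\delta$, with $s\delta^2/\omega$ small. Assume also $p\gg s$, equiprobable strata, and an effective sample size of order at least $(s^2+\rho^{-2})\log p$. Our main findings are as follows.

- If $\delta$ is below a small multiple of $\rho$, sure screening must keep a fixed fraction of all predictors.
- If $\delta$ is a large fixed multiple of $\rho$ and $\omega$ is fixed, the logarithm of the minimax model size has order $\min(\log p,\log^2s)$. We also find the trade-off between model size and false negatives, and the exact exponent when $\omega$ is a negative power of $s$.
- The signal threshold for models of size $O(s)$ is of order $\rho(1+\omega\sqrt s)$.

For uniform $W$ and predictor means of smoothness $\alpha\le1$, we also find the optimal signal order for sure screening under a sparsity restriction. The separation persists there when $\alpha<\dim(W)/2$.

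Our method enlarges a group Lasso fit along the estimated covariances. Covariance graphs have been used in screening by Jin, Zhang, and Zhang (2014), and correlation-based coverage by Sanyal and Prempeh (2026). Our decay estimate is an analogue of the decay of inverses of band matrices (Demko, Moss, and Smith 1984). The pairing of observations and the random-bump mixtures are adapted from Robins, Li, Tchetgen, and van der Vaart (2008) and Robins et al. (2009). The new ingredients are a tree of hidden predictors, in which each block conceals the next, and a counting argument that matches it.

Section 2 reviews partial sufficient dimension reduction and defines residual confounding. Section 3 gives the method and the main theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Partial sufficient dimension reduction

Let $Y$ be the response, $X\in\mathbb R^p$ the candidate predictors and $W\in\mathbb R^q$ the known predictors. The active set $\mathcal A$ is the smallest index set with
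$$Y\perp\!\!\!\perp X_{\mathcal A^c}\mid (X_{\mathcal A},W).$$
The partial central subspace (Chiaromonte, Cook, and Li 2002) is the smallest $\mathrm{span}(B)$ with $Y\perp\!\!\!\perp X\mid(B^\top X,W)$.

Let $R\in\mathbb R^H$ be a vector of indicators of disjoint slices of $Y$, or any other function of $(Y,W)$ with $\|R\|\le1$. Define
$$m(W)=E(X\mid W),\qquad \Sigma=E\,\mathrm{Var}(X\mid W),\qquad \Theta=\Sigma^{-1}E\,\mathrm{Cov}(X,R\mid W).$$
Suppose that the linear conditional mean assumption holds given $W$, and that $\mathrm{Var}(X\mid W)=\Sigma$. The argument of Li (1991), applied conditionally on $W$, then places the columns of $\Theta$ in the partial central subspace. Hence the rows of $\Theta$ outside $\mathcal A$ vanish, whatever the link function.

Huo et al. (2020) replace $W$ by indicators $I(W_i\le t_i)$. Their identity (3) states that the partial central subspace is recovered as $t$ varies, but this fails in general. Let $W,V,e$ be independent standard normal variables, and put $X=W+V$ and $Y=W+e$. Then $\mathcal A$ is empty, whereas
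$$\mathrm{Cov}(X,Y\mid W\le t)=\mathrm{Var}(W\mid W\le t)>0 .$$
Their screening theory avoids such examples because $X$ is assumed normal both overall and within strata, with a common within-stratum covariance. A finite normal mixture is normal only if its components coincide. So for rectangular support of $W$, these assumptions force $m$ to be constant.

For a discretisation $D=D(W)$, we define the *residual confounding*
$$\rho(D)=\max_{j\le p}\big[E\,\mathrm{Var}\{m_j(W)\mid D\}\big]^{1/2}.$$
Bounding $\rho(D)$ places no restriction on how $Y$ depends on $W$.

For a matrix $B$ with rows $B_j$, write $\|B\|$ for the Frobenius norm, $\|B\|_1=\sum_j\|B_j\|$ and $\|B\|_\infty=\max_j\|B_j\|$. Write $|B|_{\max}$ for the largest absolute entry, and $B_S$ for $B$ with the rows outside $S$ set to zero.

**Proposition 2.1:** *Let $G=E\,\mathrm{Var}(X\mid D)$ and $\Gamma=E\,\mathrm{Cov}(X,R\mid D)$. Then $\Sigma\preceq G\preceq\mathrm{Var}(X)$, $\mathrm{tr}(\Theta^\top\Sigma\Theta)\le1$, and*
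$$\|\Gamma-G\Theta\|_\infty\le\rho(D)\,\{\mathrm{tr}\,\mathrm{Var}(R-\Theta^\top X)\}^{1/2}.$$

Thus stratification biases each estimating equation by $O(\rho(D))$. Unlike sampling errors, these biases can be aligned across predictors.

## 3. Conditional screening through neighbourhood pursuit

Fix $\kappa\ge3$ and $\omega_0<1$, and let $0<\omega\le\omega_0$ and $p\ge2$. Positive constants $c,C$ may depend on $\kappa,\omega_0,H,q$, and on $\alpha,\tau,K$ where these appear.

**Condition 3.1:**

(a) $\|u^\top X\|_{\psi_2}\le\kappa$ for all unit vectors $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

(b) $(1-\omega)I\preceq\Sigma\preceq\mathrm{Var}(X)\preceq(1+\omega)I$.

(c) $|\mathcal A|\le s$, $\|\Theta_j\|\ge\delta$ for $j\in\mathcal A$, and $\Theta_j=0$ for $j\notin\mathcal A$.

For fixed $\omega$, part (b) is the usual bounded eigenvalue condition after rescaling $X$. Part (c) combines the consequence of linearity described above with a quantitative coverage condition. Normality is not assumed.

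We observe $n$ independent copies of $(W,X,Y)$. Let $D$ have $M$ equiprobable strata and satisfy $\rho(D)\le\rho$. If $M<n$, split each stratum into $\lceil n/M\rceil$ parts using independent uniform labels, and let $M$ denote the new number of strata. This changes none of $G$, $\Gamma$ and $\rho(D)$. The *effective sample size* is $N=n^2/M$. It is at least $n/2$ if there were originally at most $n$ strata.

From each stratum with at least two observations, take the first two. Let $\widehat G$ and $\widehat\Gamma$ be the averages of
$$\tfrac12(X-X')(X-X')^\top\quad\text{and}\quad\tfrac12(X-X')(R-R')^\top$$
over these pairs. With the constant $C_0$ of Lemma A.1, put
$$\nu=C_0\sqrt{\frac{\log p}{N}},\qquad \varepsilon=C_0\rho+\nu,\qquad \sigma=1-\omega,$$
$$\vartheta=\frac{4\omega^2}{\sigma^2+4\omega^2},\qquad x_i=\frac{144\,s\varepsilon^2}{\sigma^2\delta^2}\,\vartheta^i .$$
Note that $\vartheta<1$ and $\omega^2\le\vartheta\le5\omega^2$. *Neighbourhood pursuit* has three steps.

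1. Let $\widetilde\Theta$ minimise $\frac12\mathrm{tr}(B^\top\widehat GB)-\mathrm{tr}(B^\top\widehat\Gamma)+2\varepsilon\|B\|_1$. Let $\mathcal F_0=S_0$ index its nonzero rows.
2. Set $\widetilde G_{jl}=\mathrm{sign}(\widehat G_{jl})(|\widehat G_{jl}|-\nu)_+$.
3. For $i=0,1,\dots$, set $\mathcal F_{i+1}=\mathcal F_i\cup S_{i+1}$, where
$$S_{i+1}=\Big\{j\notin\mathcal F_i:\ \sum_{l\in S_i}\widetilde G_{jl}^2>\frac{\sigma^2}{64(i+1)^4x_i}\Big\}.\tag{1}$$

Step 3 does not look at the response again. It adds the predictors whose signal could have been cancelled by those already kept.

**Theorem 3.1:** *Assume Condition 3.1, and let $D$ have equiprobable strata with $\rho(D)\le\rho$. Suppose that $96s\nu\le\sigma$ and $\delta\ge18\varepsilon/\sigma$. For $k\ge1$, let $r$ be the number of $i\ge1$ with $x_i\ge k$. Then, with probability at least $1-1/p$,*
$$|\mathcal A\setminus\mathcal F_r|<k\qquad\text{and}\qquad|\mathcal F_r|\le Cs\prod_{i=1}^r(Ci^4x_i).$$

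The case $k=1$ is sure screening. It needs only $N\gtrsim s^2\log p$ and $\delta\gtrsim\rho+\sqrt{\log p/N}$. The model has size at most $\exp\{C\log^2(2s)\}$, whatever $p$ is. It is computed from one convex program and $O(\log 2s)$ passes over $\widetilde G$.

We next show that a product of this form is unavoidable. Take $W$ uniform on $[0,1]^q$ and $R=I(Y>0)$. For a given $D$, let $\mathcal P(\rho)$ be the class of laws satisfying Condition 3.1 and $\rho(D)\le\rho$. For a class $\mathcal P$, define the *minimax model size*
$$\ell_k(\mathcal P)=\min\Big\{\ell:\ \text{some }\widehat{\mathcal F}\text{ has }\inf_{P\in\mathcal P}P\big(|\widehat{\mathcal F}|\le\ell,\ |\mathcal A\setminus\widehat{\mathcal F}|<k\big)\ge\tfrac12\Big\}.$$
Here $\widehat{\mathcal F}$ is any possibly randomised function of the sample. It may use the undiscretised $W$.

**Theorem 3.2:** *There is $c>0$ such that the following holds for every $n$ and $D$, whenever $p\ge4s$ and $s\delta^2\le c\omega$.*

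*(a) If $\delta\le c\rho$, then $\ell_1\{\mathcal P(\rho)\}\ge p/3$.*

*(b) Put $\vartheta_0=c\omega^2\min(1,\rho^2/\delta^2)$ and $y_i=s\vartheta_0^i/8$. For $1\le k\le s/8$,*
$$\ell_k\{\mathcal P(\rho)\}\ge c\min\Big(p,\ \prod_{i\ge0:\ y_i\ge k}y_i\Big).$$

The proof uses only partially linear models with normal errors in which $X\mid W$ is normal with constant covariance. The bound is therefore not a price for being model-free. For fixed $\omega$, the restriction on $s\delta^2$ is mild, since a law with $s$ active predictors has $s\delta^2\le1/\sigma$.

The idea is as follows. Biases of size $\rho$ on a block of $a$ predictors, following a sign pattern, can cancel the signals of about $a\omega^2\rho^2/\delta^2$ further predictors. There are $a-1$ usable orthogonal patterns, and each can point to a different block. The hidden block can then hide another in the same way. The data do not reveal which branch is active, so the numbers of choices multiply.

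**Corollary 3.1:** *Let $D$ have equiprobable strata, and write $\ell_k=\ell_k\{\mathcal P(\rho)\}$. Let $s\to\infty$ with $p\ge4s$, $s\delta^2\le c\omega$ and $N\ge C(s^2+\rho^{-2})\log p$. In (a)–(c), assume $K_0\le\delta/\rho\le K$, where $K_0=36C_0/(1-\omega_0)$ and $K$ is fixed.*

*(a) For fixed $\omega$, uniformly in $1\le k\le s/8$,*
$$\log\ell_k\asymp\min\{\log p,\ \log s\cdot\log(s/k)\}.$$

*(b) If $\omega\to0$ and $\log(1/\omega)=o(\log s)$, then*
$$\log\ell_1=\{1+o(1)\}\min\Big\{\log p,\ \frac{\log^2s}{4\log(1/\omega)}\Big\}.$$

*(c) If $\omega=s^{-\tau/2}$ for fixed $\tau>0$, then*
$$\ell_1\asymp\min\big\{p,\ s^{\sum_{i\ge0}(1-i\tau)_+}\big\}.$$

*(d) If $\delta\ge C\rho(1+\omega\sqrt s)$, then $\ell_1=O(s)$. If $\delta=o\{\rho(1+\omega\sqrt s)\}$ and $p/s\to\infty$, then $\ell_1/s\to\infty$.*

Exact selection returns at most $s$ predictors. Part (d) therefore rules it out over a range of signals in which Theorem 3.1 still gives sure screening.

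If $m$ is smooth, finer strata reduce $\rho(D)$ at the cost of fewer pairs. Let $D_h$ be the partition into cubes of side $h$, where $1/h$ is an integer. For $0<\alpha\le1$, define $\mathcal P_\alpha$ as $\mathcal P(\rho)$ was defined, but require $\rho(D_h)\le h^\alpha$ for every $h$. This holds if $|m_j(w)-m_j(w')|\le\|w-w'\|_\infty^\alpha$ for all $j$. Put
$$\eta=\frac q{2\alpha+q},\qquad \delta_n^2=\frac{\log p}n+\Big(\frac{\log p}{n^2}\Big)^{1-\eta}.$$

**Theorem 3.3:** *The following holds over $\mathcal P_\alpha$.*

*(a) If $s\delta_n\le c$ and $\delta\ge C\delta_n$, then Theorem 3.1 applies to a suitable $D_h$ with $\varepsilon\lesssim\delta_n$. In particular, $\ell_1\le\exp\{C\log^2(2s)\}$.*

*(b) If $p>256$, $\delta^2\le c\omega$ and $\delta\le c\delta_n$, then $\ell_1>\sqrt p$.*

*(c) Fix $0<\tau<\eta$. Let $z_0=1$ and $z_{i+1}=\eta z_i-\tau$, and put $\Phi(\tau)=\sum_i(z_i)_+$. Suppose that $s$ is large, $p\ge4s$, $\omega^2\ge s^{-\tau}$, $s\delta^2\le c\omega$ and*
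$$\delta^2\le c\,\omega^2s^\tau n^{-2(1-\eta)}.$$
*Then $\ell_1\ge c\min\{p,s^{\Phi(\tau)}\}$.*

When $s\delta_n\le c\omega$ and $\log^2(2s)=o(\log p)$, parts (a) and (b) identify $\delta_n$ as the optimal signal order for screening down to $\sqrt p$ predictors. This order does not depend on $s$. In part (c), $\Phi(\tau)>1$, and $\Phi(\tau)\to1+q/(2\alpha)$ as $\tau\downarrow0$. The dimension of $W$ thus enters the exponent of the lower bound on model size.

## 4. Examples

### 4.1. Confounding as small as the sampling error

Let $\rho=1/s$, $\delta=K/s$ and $n=\lceil Cs^2\log p\rceil$, with $K$ and $C$ large and at most $n$ equiprobable strata. Then $\rho\asymp\sqrt{\log p/n}$. In a normal linear model without confounding, this signal permits exact selection. With confounding, Corollary 3.1 gives the following sizes, provided $p$ exceeds them.

| $\omega$ | $s^{-1/2}$ | $s^{-1/4}$ | $s^{-1/6}$ | $s^{-1/10}$ | fixed |
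|---|---|---|---|---|---|
| Order of $\ell_1$ | $s$ | $s^{3/2}$ | $s^2$ | $s^3$ | $\exp\{\Theta(\log^2s)\}$ |

Now fix $\omega$, and let $p/n\to\infty$ and $\log p=o(s)$. Theorem 3.2(b) with $k=\lfloor y_2\rfloor\asymp s$ gives $\ell_k\gtrsim\min(p,s^3)\gg n$. So for every method returning at most $n$ predictors, there is a law under which it misses order $s$ active predictors with probability above $1/2$. This includes conditional forward trace pursuit with any stopping rule.

### 4.2. Five known predictors with Lipschitz means

Let $q=5$ and $\alpha=1$, so that $\eta=5/7$. Take $s=\lfloor n^{1/4}\rfloor$, $\omega=s^{-1/4}$ and $p=n^2$. By Theorems 3.1 and 3.3(a), sure screening with $O(s^{3/2})=o(n)$ predictors is possible once
$$\delta^2\gtrsim n^{-4/7}(\log n)^{2/7}.$$
By Theorem 3.3(c), models of size $O(s)$ still fail at $\delta^2=s^an^{-4/7}$, for any fixed $a<3/14$. The polynomial gap between screening and selection thus occurs with a screened model much smaller than the sample.

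## 5. Conclusions

Under bounded eigenvalues and residual confounding, sure screening remains possible when the signal is a large constant multiple of the confounding level. The model must then be quasi-polynomial in the sparsity when $\omega$ is fixed, and polynomial with an explicit exponent when $\omega$ is a negative power of $s$. Conventional caps such as $n/\log n$ can therefore be too small for every method.

These are worst-case results, and the method uses $s,\delta,\rho,\omega$ as inputs. Our bounds on model size do not in general match when $\delta/\rho$ diverges, or over $\mathcal P_\alpha$. We also do not claim that the requirement $N\gtrsim s^2\log p$ is optimal.

## References

Balakrishnan, S., Kennedy, E.H., and Wasserman, L. (2023), 'The Fundamental Limits of Structure-Agnostic Functional Estimation', arXiv:2305.04116.

Barut, E., Fan, J., and Verhasselt, A. (2016), 'Conditional Sure Independence Screening', *Journal of the American Statistical Association*, 111, 1266–1277.

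Bickel, P.J., Ritov, Y., and Tsybakov, A.B. (2009), 'Simultaneous Analysis of Lasso and Dantzig Selector', *The Annals of Statistics*, 37, 1705–1732.

Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020), 'Spectral Deconfounding via Perturbed Sparse Linear Models', *Journal of Machine Learning Research*, 21(232), 1–41.

Chiaromonte, F., Cook, R.D., and Li, B. (2002), 'Sufficient Dimension Reduction in Regressions with Categorical Predictors', *The Annals of Statistics*, 30, 475–497.

Cochran, W.G. (1968), 'The Effectiveness of Adjustment by Subclassification in Removing Bias in Observational Studies', *Biometrics*, 24, 295–313.

Demko, S., Moss, W.F., and Smith, P.W. (1984), 'Decay Rates for Inverses of Band Matrices', *Mathematics of Computation*, 43, 491–499.

Dubhashi, D., and Ranjan, D. (1998), 'Balls and Bins: A Study in Negative Dependence', *Random Structures and Algorithms*, 13, 99–124.

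Fan, J., and Lv, J. (2008), 'Sure Independence Screening for Ultrahigh Dimensional Feature Space', *Journal of the Royal Statistical Society: Series B*, 70, 849–911.

Feng, Z., Wen, X., Yu, Z., and Zhu, L.-X. (2013), 'On Partial Sufficient Dimension Reduction with Applications to Partially Linear Multi-Index Models', *Journal of the American Statistical Association*, 108, 237–246.

Han, F., Ren, Z., and Zhu, Y. (2017), 'Pairwise Difference Estimation of High Dimensional Partially Linear Model', arXiv:1705.08930.

Huo, L., Wen, X.M., and Yu, Z. (2020), 'A Model-Free Conditional Screening Approach via Sufficient Dimension Reduction', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2020.1834554.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014), 'Optimality of Graphlet Screening in High Dimensional Variable Selection', *Journal of Machine Learning Research*, 15, 2723–2772.

Li, K.C. (1991), 'Sliced Inverse Regression for Dimension Reduction', *Journal of the American Statistical Association*, 86, 316–327.

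Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), 'Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals', *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), 'Semiparametric Minimax Rates', *Electronic Journal of Statistics*, 3, 1305–1321.

Sanyal, N., and Prempeh, P.N. (2026), 'Structured Screen-and-Select for Ultra-High-Dimensional Variable Selection', arXiv:2609.24945.

Shah, R.D., and Peters, J. (2020), 'The Hardness of Conditional Independence Testing and the Generalised Covariance Measure', *The Annals of Statistics*, 48, 1514–1538.

Wainwright, M.J. (2009), 'Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting', *IEEE Transactions on Information Theory*, 55, 5728–5741.

Wang, H. (2009), 'Forward Regression for Ultra-High Dimensional Variable Screening', *Journal of the American Statistical Association*, 104, 1512–1524.

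Yu, Z., Dong, Y., and Zhu, L.-X. (2016), 'Trace Pursuit: A General Framework for Model-Free Variable Selection', *Journal of the American Statistical Association*, 111, 813–821.

Zhu, L., Li, L., Li, R., and Zhu, L.-X. (2011), 'Model-Free Feature Screening for Ultrahigh Dimensional Data', *Journal of the American Statistical Association*, 106, 1464–1475.

## Appendix

**Proof of Proposition 2.1:** For any square-integrable vector $Z$,
$$E\,\mathrm{Cov}(X,Z\mid D)=E\,\mathrm{Cov}(X,Z\mid W)+E\,\mathrm{Cov}\{m(W),E(Z\mid W)\mid D\}.$$
Taking $Z=X$ gives $G\succeq\Sigma$, and the law of total variance gives $G\preceq\mathrm{Var}(X)$. For $Z=R-\Theta^\top X$, the first term on the right vanishes. The Cauchy–Schwarz inequality applied to each row of the second gives the stated bound. Finally, $\Theta^\top\{X-m(W)\}$ is the least squares projection of $R$ on $X-m(W)$, so $\mathrm{tr}(\Theta^\top\Sigma\Theta)\le E\|R\|^2\le1$. ∎

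To prove Theorem 3.1, we first control the sample moments.

**Lemma A.1:** *Assume Condition 3.1(a,b), equiprobable strata and $\rho(D)\le\rho$. If $C_0$ is large enough and $\nu\le1$, then with probability at least $1-1/p$,*
$$|\widehat G-G|_{\max}\le\nu,\qquad\|\widehat\Gamma-\widehat G\Theta\|_\infty\le\varepsilon.\tag{A1}$$

**Proof of Lemma A.1:** Let $n_0$ be the number of pairs. Since $M\ge n$,
$$En_0\ge M\binom n2M^{-2}(1-1/M)^{n-2}\ge N/12 .$$
The indicators that strata contain at least two observations are negatively associated, so Chernoff's bound applies (Dubhashi and Ranjan 1998). It gives $P(n_0<N/24)\le e^{-N/96}$.

Given $n_0$, the paired strata form a uniformly random subset, by symmetry. Given the stratum labels of all observations, the pairs are independent. For a function $f$ of a pair, let $\phi_d$ be the mean of $e^{tf}$ in stratum $d$. By Maclaurin's inequality, the average of $\prod_{d\in\mathcal D}\phi_d$ over subsets $\mathcal D$ of size $n_0$ is at most $(M^{-1}\sum_d\phi_d)^{n_0}$. Hence Bernstein's inequality holds as it would for $n_0$ independent pairs from uniformly chosen strata.

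Each member of such a pair has the law of one observation. Since $\|\Theta\|^2\le1/\sigma$, the entries averaged in $\widehat G$ and $\widehat\Gamma-\widehat G\Theta$ have bounded sub-exponential norms. Their means are $G$ and $\Gamma-G\Theta$. A union bound over entries and Proposition 2.1 give (A1). ∎

**Proof of Theorem 3.1:** We work on the event (A1), and put $\Delta=\Theta-\widetilde\Theta$. By Proposition 2.1, $\|G-I\|_{\rm op}\le\omega$.

*The initial fit.* This part is the standard Lasso argument. Comparing the objective at $\widetilde\Theta$ and $\Theta$ gives
$$0\le\tfrac12\langle\Delta,\widehat G\Delta\rangle\le3\varepsilon\|\Delta_{\mathcal A}\|_1-\varepsilon\|\Delta_{\mathcal A^c}\|_1 .$$
Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and $\langle\Delta,\widehat G\Delta\rangle\ge(\sigma-16s\nu)\|\Delta\|^2\ge\sigma\|\Delta\|^2/2$. It follows that
$$\|\Delta\|^2\le144s\varepsilon^2/\sigma^2=x_0\delta^2,\qquad \nu\|\Delta\|_1\le48s\nu\varepsilon/\sigma\le\varepsilon/2.\tag{A2}$$
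By optimality, each row of $\widehat\Gamma-\widehat G\widetilde\Theta$ has norm at most $2\varepsilon$, with equality on $S_0$. Together with (A1) and (A2), this gives
$$\|G\Delta\|_\infty\le7\varepsilon/2,\qquad\|(G\Delta)_j\|\ge\varepsilon/2\quad(j\in S_0).\tag{A3}$$
In particular, $|S_0|\le4\|G\Delta\|^2/\varepsilon^2\le Cs$.

*Decay of the missed signal.* Put $\mathcal F_{-1}=\varnothing$ and $d_i=\|\Delta_{\mathcal F_i^c}\|^2$. We show by induction that
$$d_i\le x_{i+1}\delta^2.\tag{A4}$$
The case $i=-1$ is (A2). Let $i\ge0$, assume (A4) for smaller indices, and take $j\notin\mathcal F_i$.

For $0\le l<i$, we have $j\notin S_{l+1}$ and $\|\Delta_{S_l}\|^2\le d_{l-1}\le x_l\delta^2$. By (1) and the Cauchy–Schwarz inequality,
$$\|(\widetilde G\Delta_{S_l})_j\|\le\frac{\sigma\delta}{8(l+1)^2}.$$
Sum over $l$, and use $|\widetilde G-G|_{\max}\le2\nu$ with (A2). This gives $\|(G\Delta_{\mathcal F_{i-1}})_j\|\le\sigma\delta/4+\varepsilon$. Writing $U=\Delta_{\mathcal F_i^c}$, we obtain from (A3)
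$$\|\{G(U+\Delta_{S_i})\}_j\|\le\sigma\delta/4+9\varepsilon/2\le\sigma\delta/2\qquad(j\notin\mathcal F_i).\tag{A5}$$

Since $\widetilde\Theta$ vanishes outside $\mathcal F_0$, we have $U=\Theta_{\mathcal F_i^c}$. Every nonzero row of $U$ therefore has norm at least $\delta$, so $\|U\|_1\le d_i/\delta$. Also, $U$ and $\Delta_{S_i}$ have disjoint row supports, so $|\langle U,G\Delta_{S_i}\rangle|\le\omega\|U\|\|\Delta_{S_i}\|$. Combining these facts with (A5),
$$\sigma d_i\le\langle U,GU\rangle\le\frac\sigma2d_i+\omega\sqrt{d_i(d_{i-1}-d_i)}.$$
Hence $\sigma^2d_i\le4\omega^2(d_{i-1}-d_i)$,that is, $d_i\le\vartheta d_{i-1}$. This proves (A4). Consequently $|\mathcal A\setminus\mathcal F_r|\le d_r/\delta^2\le x_{r+1}<k$.

*The model size.* On (A1) we have $|\widetilde G_{jl}|\le|G_{jl}|$, and $\sum_{j\ne l}G_{jl}^2\le\omega^2\le\vartheta$ for every $l$. Summing the inequality in (1) over $j\in S_{i+1}$ gives
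$$|S_{i+1}|\le64\sigma^{-2}(i+1)^4x_{i+1}|S_i|.$$
For $i<r$ these multipliers are at least $64$. The resulting bounds on $|S_0|,\dots,|S_r|$ therefore sum to at most twice the last one. ∎

The lower bounds need two lemmas. The first realises a prescribed bias by confounding that is hard to detect.

**Lemma A.2:** *Fix $J\ge1$. There are $b,c,C>0$, depending only on $J$ and $q$, with the following property. Let $G_0$ be symmetric with $\|G_0-I\|_{\rm op}\le\omega/2$, let $\|\beta^0\|^2\le c$, and let $h_1,\dots,h_J\in(0,1]$. Let $\mu_1,\dots,\mu_J\in\mathbb R^p$ have disjoint supports, with $\mu_l^\top G_0^{-1}\mu_{l'}=0$ for $l\ne l'$ and $\sum_l\|\mu_l\|^2\le c\omega$.*

*Then there is a random law $P$ of a normal partially linear model, with uniform $W$ and nonrandom coefficient*
$$\beta=\beta^0-\sum_l\gamma_lG_0^{-1}\mu_l,\qquad\gamma_l\in[b,2b],$$
*such that the following holds.*

*(a) With probability at least $9/10$, $P$ satisfies Condition 3.1(a,b), $\Theta=t\beta$ for some $t\ge1/10$, and for all $D$ and $h$,*
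$$\rho(D)\le C\max_l\|\mu_l\|_\infty,\qquad\rho(D_h)\le C\max_l\|\mu_l\|_\infty\min(1,h/h_l).$$

*(b) The mixture $\overline P=E(P^{\otimes n})$ satisfies*
$$\mathrm{KL}(\overline P\,\|\,Q)\le Cn^2\sum_l\|\mu_l\|^2h_l^q,$$
*where $Q$ is the mixture obtained by setting every $\mu_l=0$.*

**Proof of Lemma A.2:** Choose a smooth $\psi$ supported in $(-1,1)^q$ with $\sum_{z\in\mathbb Z^q}\psi(w-z)^2=1$. With independent standard normal $\zeta_{lz}$, define
$$\xi_l(w)=\sum_z\zeta_{lz}\psi(w/h_l-z).$$
Each $\xi_l(w)$ is standard normal. Put $a_l=(\mu_l^\top,b)^\top$, and take $b,c$ small enough that $\sum_l\|a_l\|^2\le1/4$. Given the fields, define $P$ by
$$(X,Z)\mid W\sim\mathcal N\Big(\sum_l\xi_l(W)a_l,\ \mathrm{diag}(G_0,1)-\sum_la_la_l^\top\Big),\qquad Y=\beta^{0\top}X+Z.$$
Then $\Sigma=G_0-\sum_l\mu_l\mu_l^\top$ and $\mathrm{Cov}(X,Z\mid W)=-b\sum_l\mu_l$. By orthogonality,
$$\Sigma G_0^{-1}\mu_l=(1-\mu_l^\top G_0^{-1}\mu_l)\mu_l .$$
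So $\beta$ has the stated form, with $\gamma_l=b/(1-\mu_l^\top G_0^{-1}\mu_l)$. The active set is the support of $\beta$.

(a) The integrals $\int e^{\xi_l^2/4}$ and $h_l^2\int\|\nabla\xi_l\|^2$ over $[0,1]^q$ have bounded means. By Markov's inequality, with probability at least $9/10$, all $l$ satisfy
$$\|\xi_l(W)\|_{\psi_2}\le C,\qquad\|\nabla\xi_l\|_{L^2}\le C/h_l.$$
Since $m=\sum_l\mu_l\xi_l$, the first bound on $\rho$ follows. The Poincaré inequality on each cube gives the second. For small $c$, Condition 3.1(a,b) follows as well.

Given $W$, the response is normal with mean $\sum_l(\beta^{0\top}\mu_l+b)\xi_l(W)$. Taking first $b$ and then $c$ small, this mean has $L^2$ norm at most $1$, and the conditional variance lies in $[1/2,2]$. Stein's identity, applied given $W$, yields $\Theta=f_Y(0)\beta$, where $f_Y$ is the density of $Y$. By Jensen's inequality, $f_Y(0)\ge(4\pi)^{-1/2}e^{-1}>1/10$.

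(b) Condition on $W_1,\dots,W_n$, and let $K_l$ be the correlation matrix of $\{\xi_l(W_i)\}_i$. Under $\overline P$, the stacked vectors $(X_i,Z_i)$ are centred normal with covariance
$$V=I_n\otimes\mathrm{diag}(G_0,1)+\sum_l(K_l-I_n)\otimes a_la_l^\top\succeq I/4.$$
Let $V_0\succeq I/4$ be the corresponding matrix under $Q$. The conditional divergence is at most the symmetrised divergence
$$\tfrac12\mathrm{tr}\{V_0^{-1}(V-V_0)V^{-1}(V-V_0)\}\le8\|V-V_0\|^2\le8J\sum_l\|\mu_l\|^2\|K_l-I_n\|^2.$$
The last step uses $\|\mu_l\|^4+2b^2\|\mu_l\|^2\le\|\mu_l\|^2$. An off-diagonal entry of $K_l$ vanishes unless $\|W_i-W_{i'}\|_\infty\le2h_l$. Hence $E\|K_l-I_n\|^2\le n^2(4h_l)^q$. ∎

The second lemma builds the tree.

**Lemma A.3:** *Let $p\ge4s$ and $b>0$. Let $k_0,\dots,k_r$ be powers of two with $k_0\le s/2$ and $1\le k_i\le\omega^2k_{i-1}/144$. There exist a symmetric $G_0$ with $\|G_0-I\|_{\rm op}\le\omega/2$, a vector $\beta^0$ with $\|\beta^0\|^2\le400s\delta^2$, and $L$ chains $(B_0,\dots,B_r)$ of disjoint index sets with $|B_i|=k_i$, such that the following holds.*

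*(a) The last sets $B_r$ of different chains are disjoint, and*
$$Lk_r\ge\min\Big\{p/8,\ k_r\prod_{i<r}(k_i-1)\Big\}.$$

*(b) Each chain has $G_0^{-1}$-orthogonal vectors $v_1,\dots,v_r$. The vector $v_i$ is supported on $B_{i-1}$, with entries of equal magnitude there, and*
$$\|v_i\|=\frac{40\delta\sqrt{k_i}}{b\omega},\qquad\sum_i\|v_i\|^2\le\frac{12s\delta^2}{b^2}.$$

*(c) For any $\gamma_i\in[b,2b]$, the vector $\beta^0-\sum_i\gamma_iG_0^{-1}v_i$ has entries at least $10\delta$ on $\bigcup_iB_i$, and zero elsewhere. This union has at most $s$ elements.*

**Proof of Lemma A.3:** Form a tree of depth $r$. Each node at level $i$ is a separate block of $k_i$ coordinates, and has $k_i-1$ children if $i<r$. Keep the first $L$ leaves in lexicographic order, together with their ancestors. The chains are the paths from the root to these leaves.

Level $i$ contains $\lceil L/\prod_{l=i}^{r-1}(k_l-1)\rceil$ blocks. Since $\sum_ik_i\le s$ and $k_l\ge144$ for $l<r$, at most $s+3Lk_r$ coordinates are used. Take $L$ to be the smaller of the number of leaves and $\lfloor(p-s)/(3k_r)\rfloor$. This proves (a).

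Give each block an orthonormal Hadamard basis whose first vector is constant and positive. To each edge assign a pair $(u,o)$. Here $u$ is a nonconstant basis vector of the parent, different for different children, and $o$ is the constant vector of the child. All these vectors are orthonormal. Define
$$G_0=I+\frac\omega2\sum_{\text{edges}}(uo^\top+ou^\top),\qquad\beta^0=20\delta\,\mathbf 1_{B_0}.$$
The planes $\mathrm{span}(u,o)$ are orthogonal and invariant under $G_0$. Thus $\|G_0-I\|_{\rm op}\le\omega/2$, and
$$G_0^{-1}u=\frac{u-(\omega/2)o}{1-\omega^2/4}.\tag{A6}$$
For the edges $(u_i,o_i)$ of a chain, put $v_i=40\delta\sqrt{k_i}\,u_i/(b\omega)$. Part (b) follows from $\sum_{i\ge1}k_i\le\omega^2s/144$.

By (A6), the vector $-\gamma_iG_0^{-1}v_i$ has entries at least $20\delta$ on $B_i$. On $B_{i-1}$ its entries have magnitude at most
$$\frac{120\delta}{\omega}\sqrt{k_i/k_{i-1}}\le10\delta ,$$
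and it vanishes elsewhere. Adding these vectors to $\beta^0$ proves (c). ∎

**Proof of Theorem 3.2:** We begin with (b). Let $k_0$ be the power of two in $(s/4,s/2]$, and let $\Lambda$ be the power of two with $\vartheta_0\le1/\Lambda<2\vartheta_0$. Let $r$ be the last index with $y_r\ge k$, and put $k_i=k_0/\Lambda^i$. Then $k_i\ge2y_i\ge2k$ for $i\le r$, and Lemma A.3 applies when $c$ is small.

For each chain, apply Lemma A.2 with $J=1$ and $\mu_1=\sum_iv_i$. We have $\|\mu_1\|_\infty\le C\delta\sqrt{\vartheta_0}/\omega$, which is at most a small multiple of $\rho$. So the random law belongs to $\mathcal P(\rho)$ with probability at least $9/10$, and its active set is $\bigcup_iB_i$. Choose $h_1$ so small that $\mathrm{KL}(\overline P\,\|\,Q)\le1/50$. The law $Q$ is the same for all chains.

Let $\widehat{\mathcal F}$ attain $\ell=\ell_k$. Since $k\le k_r/2$, the event
$$\{|\widehat{\mathcal F}|\le\ell,\ |\widehat{\mathcal F}\cap B_r|>k_r/2\}$$
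has probability at least $9/20$ under the chain's mixture $\overline P$. By Pinsker's inequality, it has probability at least $7/20$ under $Q$. The sets $B_r$ are disjoint, so at most $2\ell/k_r$ of these $L$ events can occur together. Therefore
$$\ell\ge7Lk_r/40.\tag{A7}$$
Part (b) follows from Lemma A.3(a) and $k_i-1\ge y_i$.

For (a), use Lemma A.2 with $G_0=I$ and $\beta^0=0$. Let $\mu_1$ be $10\delta/b$ times the $j$th coordinate vector, for $j=1,\dots,p$. If $\delta\le c\rho$, the same argument gives $Q(j\in\widehat{\mathcal F},|\widehat{\mathcal F}|\le\ell_1)\ge7/20$ for every $j$. Summing over $j$ gives $\ell_1\ge p/3$. ∎

**Proof of Corollary 3.1:** The sample size condition gives $96s\nu\le\sigma$ and $C_0\rho\le\varepsilon\le2C_0\rho$. Also, $\ell_k\le p$ always holds. In (a)–(c), both theorems apply, with $x_0\asymp y_0\asymp s$ and $\vartheta\asymp\vartheta_0\asymp\omega^2$.

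(a) The upper bound has $O\{\log(s/k)\}$ factors, each at most $Cs\log^4s$. The lower product has $r+1\gtrsim\log(s/k)$ factors, and equals $(y_0y_r)^{(r+1)/2}\ge(s/8)^{(r+1)/2}$.

(b) Summing an arithmetic progression shows that $\sum_i(\log x_i)_+$ and $\sum_i(\log y_i)_+$ both equal
$$\frac{\log^2s}{4\log(1/\omega)+O(1)}+O(\log s).$$
The extra factors $Ci^4$ contribute $O(r\log r)=o(r\log s)$, which is of smaller order.

(c) Both products have a bounded number of factors, and $x_i\asymp y_i\asymp s^{1-i\tau}$ for each fixed $i$.

(d) Under the first assumption $x_1<1$, so $r=0$ in Theorem 3.1. Under the second, Theorem 3.2(a) covers the indices with $\delta\le c\rho$. Along the remaining indices, $\omega\sqrt s\,\rho/\delta\to\infty$, and hence $y_1\to\infty$. Theorem 3.2(b) then gives $\ell_1\gtrsim\min(p,sy_1)$. ∎

**Proof of Theorem 3.3:** (a) Take $1/h=\lceil(n^2/\log p)^{1/(2\alpha+q)}\rceil$ and $\rho=h^\alpha$. Then $N\asymp\min(n,n^2h^q)$, so $\nu\le\varepsilon\lesssim\delta_n$. The hypotheses of Theorem 3.1 follow.

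(b) We construct mixtures $\overline P_1,\dots,\overline P_p$ with active sets $\{1\},\dots,\{p\}$. Each gives mass at least $9/10$ to $\mathcal P_\alpha$, and has divergence at most $(\log p)/10$ from a common $Q$.

Suppose first that the first term of $\delta_n^2$ is the larger. Take $X\sim\mathcal N(0,I)$ independent of $W$, and $Y=10\delta X_j+e$ with standard normal $e$. Then $f_Y(0)\ge1/10$, so the law is in $\mathcal P_\alpha$. The divergence from the null model is $50n\delta^2$.

Otherwise, use the construction for Theorem 3.2(a), with $h_1^\alpha=C\delta$. Since $\min(1,h/h_1)\le(h/h_1)^\alpha$, Lemma A.2 gives the required membership. The divergence is at most $Cn^2\delta^{2+q/\alpha}$. In both cases it is at most $(\log p)/10$ for small $c$.

Now suppose that $\ell_1\le\sqrt p$, and let $j$ be uniform. The event $\{j\in\widehat{\mathcal F},|\widehat{\mathcal F}|\le\sqrt p\}$ has probability at least $9/20$ when the data follow $\overline P_j$. It has probability at most $p^{-1/2}$ when they follow $Q$. By data processing, the average divergence is at least $(9/40)\log p-\log2$. This is a contradiction for $p>256$.

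(c) Let $r$ be the last index with $z_r>0$. It is finite, at least $1$, and depends only on $\tau$ and $\eta$. Let $k_i$ be the power of two in $(s^{z_i}/4,s^{z_i}/2]$. For large $s$,
$$k_i/k_{i-1}\le2s^{-\tau-(1-\eta)z_{i-1}}\le\omega^2/144 ,$$
so Lemma A.3 applies. For each chain, use Lemma A.2 with $J=r$, $\mu_i=v_i$ and
$$h_i^{2\alpha}=C\|v_i\|^2/k_{i-1}.$$
These scales are the same for all chains. They are at most $1$, because $\|v_i\|^2/k_{i-1}\lesssim\delta^2$. For large $C$, the random law is in $\mathcal P_\alpha$ with probability at least $9/10$.

The signal assumption and the identity $z_i+\tau=\eta z_{i-1}$ give $\|v_i\|^2\le Cc\,k_{i-1}^\eta n^{-2(1-\eta)}$. Since $q/(2\alpha)=\eta/(1-\eta)$,
$$n^2\|v_i\|^2h_i^q\le C\Big\{\frac{\|v_i\|^2n^{2(1-\eta)}}{k_{i-1}^\eta}\Big\}^{1/(1-\eta)}\le Cc^{1/(1-\eta)}.$$
For small $c$, Lemma A.2(b) bounds the divergence by $1/50$. Sure screening retains all of $B_r$, so (A7) holds with $\ell=\ell_1$. Finally, $k_r\prod_{i<r}(k_i-1)\asymp s^{\Phi(\tau)}$, and Lemma A.3(a) completes the proof. ∎
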